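\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\C{{\mathbb C}}
\def\R{{\mathbb R}}
\def\F{{\mathbb F}}
\def\PP{{\mathbb P}}
\def\lam{\lambda}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\def\cH{\mathcal{H}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cQ{\mathcal{Q}}
\def\Pl{\mathcal{P}(n,\delta,\kappa)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\spn}{span}

\title{Structure-preserving pole placement for rational matrices\\ and the Cauchy-Maslov index}
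\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G(\lam)$ be an $n\times n$ strictly proper rational matrix of McMillan degree $\delta>n$ with no nonzero constant null vector. We ask when the poles of $G(\lam)$ can be placed by a constant feedback gain that has the same structure as $G(\lam)$. If $G(\lam)$ is real symmetric with Cauchy-Maslov index $\kappa$, then at least $|\kappa|$ closed-loop poles are real. We prove that this is the only restriction on the real closed-loop polynomial, for every $G(\lam)$ with the given $n$, $\delta$ and $\kappa$, if and only if $\delta+|\kappa|\le 2n-2$. When the inequality fails, an open set of such matrices cannot even be stabilized. Thus the real threshold is linear in $n$, whereas the known generic threshold for complex symmetric gains is $n(n+1)/2$. We also find the exact threshold for real Hamiltonian, skew-Hamiltonian and skew-symmetric rational matrices, and for complex Hermitian, skew-Hermitian, para-Hermitian and para-skew-Hermitian rational matrices. It is given by the same inequality, with two explicit exceptions. For all of these structures but the skew-symmetric one, we show that it is the generic threshold as well. Finally, for real symmetric and Hermitian matrices with $n\ge2$, we show that the least order of structured dynamic compensators which assign every real polynomial for every such $G(\lam)$ is $\max\{0,\,|\kappa|-1,\,\delta-2n+2\}$.
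\end{abstract}

\section{Introduction}
Reciprocity and conservation of energy impose symmetries on the transfer function of a linear system, and a controller that obeys the same laws has the same symmetries. For example, the impedance matrix of a reciprocal electrical network is real and symmetric. When it is strictly proper, it can be written as
$$G(\lam)=B^T(\lam E-A)^{-1}B,\qquad E^T=E,\quad A^T=A,$$
and the signature of $E$ in a minimal realization is the Cauchy-Maslov index of $G(\lam)$; see \cite{BA,Fuhr}. Connecting a static reciprocal controller replaces the pencil $\lam E-A$ by $\lam E-A-BFB^T$, where $F$ is real and symmetric. The eigenvalues of this pencil are the closed-loop poles.

The purpose of this paper is to determine when the closed-loop poles can be prescribed. We treat the eight structures for which Das and Alam \cite{DA} construct structure-preserving linearizations:
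\begin{equation}\label{struc}
{\small\begin{array}{ll|ll}
\text{symmetric} & G(\lam)^T=G(\lam) & \text{Hermitian} & G(\lam)^*=G(\bar\lam)\\
\text{skew-symmetric} & G(\lam)^T=-G(\lam) & \text{skew-Hermitian} & G(\lam)^*=-G(\bar\lam)\\
\text{Hamiltonian} & G(\lam)^T=G(-\lam) & \text{para-Hermitian} & G(\lam)^*=G(-\bar\lam)\\
\text{skew-Hamiltonian} & G(\lam)^T=-G(-\lam) & \text{para-skew-Hermitian} & G(\lam)^*=-G(-\bar\lam).
\end{array}}
\end{equation}
The structures on the left are always taken with \emph{real} coefficients, and those on the right with complex coefficients. The gain $F$ is a constant matrix with the same structure as $G(\lam)$. Throughout, $G(\lam)$ is $n\times n$, strictly proper, of McMillan degree $\delta$, and has no nonzero constant null vector. The last assumption only removes redundant inputs. It implies $\delta\ge n$, and the case $\delta=n$ is elementary.

Pole placement without structure has a long history. Kimura \cite{Kim} and Davison and Wang \cite{DW} showed that almost arbitrary placement by real gains is possible when $\delta\le 2n-1$. Wang \cite{Wang92} showed that for generic systems it is enough that $\delta$ be smaller than the number of entries of the gain, which here is $n^2$. So the real and the complex problems can differ only when these two numbers are equal; see \cite{EG,Hao} for that case. The structured problem has been solved for generic systems and \emph{complex} gains. Helmke, Rosenthal and Wang \cite{HRW} obtained the threshold $\delta\le n(n+1)/2$ for symmetric systems and $\delta\le n(n+1)$ for Hamiltonian systems. Hillar and Sottile \cite{HS} obtained the threshold $\lfloor\delta/2\rfloor\le n(n-1)/2$ for skew-symmetric and skew-Hamiltonian systems, and also constructed a special real skew-symmetric system whose feedback laws for real poles are all real. For real symmetric gains, Mahony and Helmke \cite{MH} studied the systems with $E=I$, where placement of arbitrary real poles requires $\delta=n$. As far as we know, the threshold for real symmetric systems with indefinite $E$ has not been determined before.

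Structured linearizations of rational matrices are constructed in \cite{BB,DA,DQV}. Das and Alam point out that a real symmetric linearization should retain the Cauchy-Maslov index, and they prove that the transfer functions of theirs do. We show that this index is the quantity which, together with $n$ and $\delta$, decides the real pole placement problem. Denote it by $\kappa$. For a real symmetric $G(\lam)$, every closed-loop polynomial has at least $|\kappa|$ real roots. For $\delta>n$, we prove that all such polynomials can be assigned, for every $G(\lam)$ with the given $n$, $\delta$ and $\kappa$, if and only if
\begin{equation}\label{main}
\delta+|\kappa|\le 2n-2 .
\end{equation}
Under (\ref{main}), no genericity is required of $G(\lam)$ or of the polynomial. When (\ref{main}) fails, there is an open set of systems which no real symmetric gain stabilizes (Theorem~\ref{thm:sym}). For instance, let $n=10$. Generic pole placement is possible for $\delta\le 99$ in the real unstructured problem and for $\delta\le55$ in the complex symmetric problem. In the real symmetric problem it is impossible for every $\delta>18$.

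The inequality (\ref{main}) is also the exact condition for the other seven structures, once $\kappa$ and the admissible polynomials are defined suitably (Theorems~\ref{thm:sym}, \ref{thm:ham}, \ref{thm:skewham} and \ref{thm:skew}). There are two exceptions. For skew-Hamiltonian systems with $\kappa=0$ the condition is $\delta\le2n-4$, and Hamiltonian systems with $(n,\delta)=(1,2)$ are assignable. Beyond the threshold, assignability fails on an open set for every structure except the skew-symmetric one, for which we only exhibit a single system. We also determine the least order of symmetric and Hermitian dynamic compensators that assign all polynomials for all systems (Theorem~\ref{thm:dyn}). On an open set of systems, such a compensator needs order at least $\delta-2n$ merely to stabilize (Theorem~\ref{thm:stab}).

Our proof regards feedback as the extension of an operator given on a subspace of an indefinite inner product space. A one-parameter group of isometries deforms the given operator into a shift on a neutral subspace. For the shift, an extension with any admissible characteristic polynomial can be written down, and it persists under perturbation. The idea of solving a pole placement problem near a degenerate limit is due to Wang \cite{Wang96} and to Leventides and Karcanias \cite{LK}. The lower bounds come from inertia arguments of the kind found in \cite{GLR}.

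Section~2 sets up the problem. Section~3 contains the extension theorem, which gives sufficiency for all the structures at once. Section~4 proves necessity structure by structure, and Section~5 deals with dynamic compensators.

\textbf{Notation.} The field $\F$ is $\R$ or $\C$, and $X^*$ is the conjugate transpose of $X$, so that $X^*=X^T$ for real $X$. A Hermitian matrix $H$ with $p$ positive and $q$ negative eigenvalues has inertia $(p,q)$ and signature $\sig H:=p-q$. For a subspace $W\subset\F^\delta$, we write $W_\C$ for its complex span. Characteristic polynomials are monic, roots are counted with multiplicity, and $x_+:=\max\{x,0\}$.

\section{Basic results}
If $G(\lam)$ is skew-Hermitian, para-Hermitian or para-skew-Hermitian, then $iG(\lam)$, $G(i\lam)$ or $iG(i\lam)$, respectively, is Hermitian. The gain $F$ is replaced by the Hermitian gain $-iF$, $F$ or $-iF$, and in the last two cases the poles are rotated by a right angle. We define all notions for these three structures through this substitution. Our results on assigning the poles of Hermitian matrices then apply to them as well. Five structures remain, and each has the form
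\begin{equation}\label{unif}
G(\lam)^*=\theta\, G(\eta\bar\lam),\qquad G(\lam)\in\F(\lam)^{n\times n},
\end{equation}
with the following data, where $\eps:=\eta\theta$.
$$
\begin{array}{l|c|r|r|r}
\text{structure} & \F & \eps & \theta & \eta\\ \hline
\text{symmetric} & \R & 1 & 1 & 1\\
\text{Hermitian} & \C & 1 & 1 & 1\\
\text{Hamiltonian} & \R & -1 & 1 & -1\\
\text{skew-Hamiltonian} & \R & 1 & -1 & -1\\
\text{skew-symmetric} & \R & -1 & -1 & 1
\end{array}
$$

\subsection{Structured realizations}
The next result is classical \cite{Fuhr,HS}. We include the argument because the field matters here.

\begin{proposition}\label{prop:real}
A strictly proper $G(\lam)$ of McMillan degree $\delta$ satisfying (\ref{unif}) has a minimal realization
\begin{equation}\label{real}
G(\lam)=B^*(\lam E-A)^{-1}B,\qquad E^*=\eps E,\quad A^*=\theta A,
\end{equation}
where $E,A\in\F^{\delta\times\delta}$, $B\in\F^{\delta\times n}$ and $E$ is nonsingular.
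\end{proposition}

\begin{proof}
Let $G(\lam)=C(\lam I-T)^{-1}D$ be minimal over $\F$. By (\ref{unif}), $G(\lam)=\eps D^*(\lam I-\eta T^*)^{-1}C^*$ is another minimal realization. Hence \cite{Kai} there is a unique nonsingular $E$ with $ET=\eta T^*E$, $ED=C^*$ and $C=\eps D^*E$. The matrix $\eps E^*$ satisfies the same equations, so $E^*=\eps E$. Now take $A:=ET$ and $B:=C^*$.
\end{proof}

By minimality, $G(\lam)$ has no nonzero constant null vector if and only if $\rank B=n$. We define the \emph{index} of $G(\lam)$ by
$$\kappa:=\sig E\ \text{ if }\eps=1,\qquad \kappa:=0\ \text{ if }\eps=-1 .$$
For symmetric $G(\lam)$, this is the Cauchy-Maslov index $\mathbf{Ind}_{\rm CM}(G)$, the net number of jumps of the eigenvalues of $G(\lam)$ from $-\infty$ to $+\infty$ along the real line \cite{BA}. The same holds for Hermitian $G(\lam)$, as one sees by separating real and imaginary parts. For Hamiltonian and skew-Hamiltonian $G(\lam)$, $\kappa$ is therefore the Cauchy-Maslov index of the Hermitian matrix $G(i\lam)$ and $iG(i\lam)$, respectively.

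\begin{definition}
Fix one of the five structures. A \emph{triple} is any $(E,A,B)$ with the symmetries in (\ref{real}), $E$ nonsingular and $\rank B=n$. A \emph{plant} is a triple for which (\ref{real}) is minimal. The set of plants of size $n$, degree $\delta$ and index $\kappa$ is denoted by $\Pl$. A property \emph{fails on an open set} if it fails for all plants in a nonempty open subset of $\Pl$.
\end{definition}

\textbf{Assumption:} \emph{We only consider $n\ge1$, $\delta$ and $\kappa$ for which $\Pl$ is nonempty. We set $r:=\delta-n$ and $\nu:=(\delta-|\kappa|)/2$. When $\eps=1$, the inertia of $E$ is denoted by $(p,q)$.}

\begin{remark}\label{rem:dense}
The matrix $E$ is determined by $\delta$ and $\kappa$ up to congruence. For fixed $E$, the pairs $(A,B)$ that do not give a plant form a proper algebraic subset of a real vector space. So the plants are open and dense among the triples of index $\kappa$. To prove failure on an open set, it suffices to prove failure for all plants near one triple, which need not be minimal.
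\end{remark}

We equip $\F^\delta$ and $\C^\delta$ with the form $\ip{x}{y}:=x^*Ey$. Orthogonality and isometries refer to this form. A subspace is \emph{neutral} if the form vanishes identically on it. We use the following standard facts \cite{Sch}. The largest dimension of a neutral subspace of $\F^\delta$ is $\nu$. Each neutral subspace $\cL$ has a neutral partner $\cL'$ with $\F^\delta=\cL^\perp\oplus\cL'$. By Witt's theorem, a linear bijection between two neutral subspaces extends to an isometry of $\F^\delta$.

A matrix $T\in\F^{\delta\times\delta}$ is called \emph{structured} if $(ET)^*=\theta ET$, or equivalently, if
$$\ip{Tx}{y}=\eta\ip{x}{Ty}\quad\text{for all }x,y .$$
Conjugation by an isometry preserves this property.

\subsection{Closed-loop polynomials}
A \emph{gain} is a matrix $F\in\F^{n\times n}$ with $F^*=\theta F$. The \emph{closed-loop polynomial} $\chi_F$ is the characteristic polynomial of the structured matrix $T_F:=E^{-1}(A+BFB^*)$. Thus
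\begin{equation}\label{chiF}
\chi_F(\lam)=\det(\lam I-E^{-1}A)\,\det\big(I_n-G(\lam)F\big).
\end{equation}

\begin{lemma}\label{lem:ext}
Let $(E,A,B)$ be a triple, let $T:=E^{-1}A$, and let $W:=\ker B^*$, so that $\dim W=r$.

(a) The matrices $T_F$ are exactly the structured matrices that agree with $T$ on $W$.

(b) The triple is a plant if and only if $W_\C$ contains no eigenvector of $T$.
\end{lemma}

\begin{proof}
(a) Clearly $T_F=T$ on $W$. Conversely, if $\Delta^*=\theta\Delta$ and $\Delta W=0$, then $\Delta=\Delta B^{+*}B^*$, where $B^+:=(B^*B)^{-1}B^*$. Taking adjoints gives $\Delta=BB^+\Delta$. Hence $\Delta=BFB^*$ with the gain $F:=B^+\Delta B^{+*}$.

(b) The condition is the Hautus test for observability. It also gives controllability, because $y^*(\mu E-A)=0$ and $y^*B=0$ mean that $Ty=\eta\bar\mu y$ and $y\in W_\C$.
\end{proof}

\begin{definition}\label{def:adm}
A real monic polynomial $\chi$ of degree $\delta$ is \emph{admissible} if it satisfies the condition belonging to the structure at hand.
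\begin{itemize}
\item Symmetric and Hermitian: $\chi$ has at least $|\kappa|$ real roots.
\item Hamiltonian: $\chi$ is even.
\item Skew-Hamiltonian: $\chi(-\lam)=(-1)^\delta\chi(\lam)$, at least $|\kappa|$ roots of $\chi$ lie on the imaginary axis, and $(-1)^\nu\chi(0)\ge0$.
\item Skew-symmetric: $\chi$ is the square of a real polynomial.
\end{itemize}
A plant is \emph{assignable} if every admissible polynomial equals $\chi_F$ for some gain $F$. It is \emph{stabilizable} if some $\chi_F$ has all its roots in the open left half-plane.
\end{definition}

Assignability is the most that can be asked for, as the following lemma shows.

\begin{lemma}\label{lem:adm}
The characteristic polynomial $\chi$ of a structured matrix $T$ is admissible.
\end{lemma}

\begin{proof}
Since $T$ is similar to $\eta T^*$, the polynomial $\chi$ is real and has the required parity. The root subspaces of $T$ for $\mu$ and $\mu'$ are orthogonal unless $\mu'=\eta\bar\mu$. So the root subspaces for the open upper half-plane (if $\eta=1$) or the open right half-plane (if $\eta=-1$) span a neutral subspace of $\C^\delta$. When $\eps=1$, its dimension is at most $\nu$, which leaves at least $\delta-2\nu=|\kappa|$ roots on the corresponding axis. In the skew-Hamiltonian case $ET$ is real skew-symmetric, so $\chi(0)\det E=\det(-ET)\ge0$. If $\delta$ is even, then $\det E$ has the sign $(-1)^\nu$, and if $\delta$ is odd, then $\chi(0)=0$. In the skew-symmetric case, $\chi$ is the square of $\mathrm{Pf}(\lam E-ET)/\mathrm{Pf}(E)$.
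\end{proof}

\section{Structured extensions with a prescribed characteristic polynomial}
In this section we prove that every plant is assignable under the condition
\begin{equation}\label{cond}
\begin{cases}\delta\le 2n-4 & \text{for the skew-Hamiltonian structure with }\kappa=0,\\
\delta+|\kappa|\le 2n-2 & \text{in all other cases.}\end{cases}
\end{equation}
The first line says that $r\le\nu-2$, and the second says that $r\le\nu-1$.

\subsection{Extensions of a neutral shift}
We begin with the operator $e_j\mapsto e_{j+1}$ on a neutral subspace.

\begin{lemma}\label{lem:model}
Every admissible $\chi$ is the characteristic polynomial of a structured matrix $S$. Suppose, in addition, that $r\ge1$ and (\ref{cond}) holds. Let $e_0,\dots,e_r$ be a basis of a neutral subspace of $\F^\delta$, and let $W_0:=\spn(e_0,\dots,e_{r-1})$. Then $S$ can be chosen with the following properties.

(a) $Se_j=e_{j+1}$ for $j=0,\dots,r-1$.

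(b) If $Z$ is structured, $ZS=SZ$ and $ZW_0^\perp\subset W_0$, then $Z=0$.
\end{lemma}

\begin{proof}
Changing the sign of $E$, we may assume that $\kappa\ge0$. It is enough to construct $S$ on some space with a nondegenerate form of the same symmetry, dimension and index. By Witt's theorem, it is also enough to obtain (a) and (b) for one choice of $e_0,\dots,e_r$.

Let $\varphi$ be a real monic polynomial of degree $N$, which is even or odd if $\eta=-1$. For $f\in\F[\lam]/(\varphi)$, let $\tau(f)$ be the coefficient of $\lam^{N-1}$ in the representative of degree less than $N$. Put $(\sum c_j\lam^j)^\sharp:=\sum\bar c_j(\eta\lam)^j$. Let $h=1$, or let $h=\lam$ and $\varphi(0)\ne0$. We denote by $\cH(\varphi,h)$ the space $\F[\lam]/(\varphi)$ with the form
$$\ip{f}{g}:=\tau(hf^\sharp g).$$
The form is nondegenerate, since $h$ is invertible modulo $\varphi$ and $\tau(f^\sharp\lam^{N-1-\deg f})\ne0$ for $0\le\deg f<N$. It satisfies $\ip{g}{f}=\eta^{N-1+\deg h}\,\overline{\ip{f}{g}}$. Multiplication by $\lam$ has characteristic polynomial $\varphi$ and satisfies $\ip{\lam f}{g}=\eta\ip{f}{\lam g}$. Moreover,
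\begin{equation}\label{neutral}
\spn(1,\lam,\dots,\lam^k)\ \text{ is neutral whenever }\ 2k+\deg h\le N-2 .
\end{equation}
In Cases I--III the space will be an orthogonal sum $\cH_0\oplus\cH_1$ of $S$-invariant subspaces. Here $\cH_0$ is one of the spaces just defined, possibly with the sign of its form reversed, and $S$ acts on $\cH_0$ as multiplication by $\lam$. We take $e_j:=\lam^j\in\cH_0$.

Case-I: Symmetric or Hermitian structure. Write $\chi=\varphi\psi$, where $\psi$ is a product of $\kappa$ real monic linear factors, so that $\deg\varphi=2\nu$. The space $\cH_0:=\cH(\varphi,1)$ has signature $0$ by (\ref{neutral}). Let $\cH_1$ be $\F^\kappa$ with the standard inner product, and let $S$ act on it by a real diagonal matrix with characteristic polynomial $\psi$. Under (\ref{cond}) we have $\deg\varphi\ge2r+2$, so $e_0,\dots,e_r$ are independent and span a neutral subspace.

Case-II: Hamiltonian structure. Take $\cH_0:=\cH(\chi,1)$, whose form is skew-symmetric, and $\cH_1:=0$. Again $\deg\chi\ge2r+2$ under (\ref{cond}).

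Case-III: Skew-Hamiltonian structure. The factor of $\chi$ that collects the roots on the imaginary axis is $\lam^e\prod_{j=1}^k(\lam^2+\omega_j^2)$, where $e\in\{0,1\}$, $e\equiv\kappa \pmod 2$, $2k+e\ge\kappa$ and $\omega_1\ge\dots\ge\omega_k\ge0$. Put $j_0:=\lfloor(\kappa-1)/2\rfloor$ if $\kappa>0$, and $j_0:=0$ if $\kappa=0$. Let
$$\psi:=\prod_{j=1}^{j_0}(\lam^2+\omega_j^2),\qquad \varphi:=\chi/\psi,\qquad \kappa_0:=\kappa-2j_0\in\{0,1,2\}.$$
We realize $\psi$ by a real skew-symmetric matrix on a positive definite summand of $\cH_1$ of dimension $2j_0$. It remains to realize $\varphi$, of degree $N=2\nu+\kappa_0$, with signature $\kappa_0$.

If $\kappa_0=1$, then $\varphi$ is odd. The form of $\cH(\varphi,1)$ is symmetric, and its signature is $\pm1$ by (\ref{neutral}). We take this space as $\cH_0$, with the sign that gives signature $1$.

If $\kappa_0\ne1$ and $\varphi(0)=0$, then $\varphi/\lam$ is odd. We take $\cH_0:=\cH(\varphi/\lam,1)$, normalized to signature $1$, and add to $\cH_1$ a line of signature $\kappa_0-1$ on which $S=0$.

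Suppose that $\kappa_0\ne1$ and $\varphi(0)\ne0$. Then $\psi(0)>0$. Indeed, if $j_0>0$, then $k>j_0$, so $\lam^2+\omega_k^2$ divides $\varphi$ and $\omega_k>0$. Hence $(-1)^\nu\varphi(0)>0$. The form of $\cH_0:=\cH(\varphi,\lam)$ is symmetric and has a neutral subspace of dimension $N/2-1$. We choose its sign so that its signature is $0$ or $2$. Its number $q_0$ of negative squares is then $N/2$ or $N/2-1$, and $\nu$ is also one of these two numbers. The determinant argument of Lemma~\ref{lem:adm} gives $(-1)^{q_0}\varphi(0)>0$. Thus $q_0=\nu$, and the signature is $\kappa_0$.

Under (\ref{cond}) we have $N\ge2r+3$ if $\kappa_0=1$, and $N\ge2r+4$ otherwise. So in all three situations $e_0,\dots,e_r$ are independent and span a neutral subspace.

Case-IV: Skew-symmetric structure. Here $\chi=\varphi^2$ with $\varphi$ monic of degree $\nu$. Let $\cH_0$ and $\cH_1$ be two copies of $\R[\lam]/(\varphi)$, and give their direct sum the skew-symmetric form $\ip{(f_0,f_1)}{(g_0,g_1)}:=\tau(f_0g_1-f_1g_0)$. Let $S$ be multiplication by $\lam$, and let $e_j:=(\lam^j,0)$. The subspace $\cH_0$ is neutral, and $e_0,\dots,e_r$ are independent because $\nu\ge r+1$ under (\ref{cond}).

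This proves the first assertion and (a). To prove (b), note that by (a) the space $W_0$ contains no nonzero $S$-invariant subspace. By neutrality, $e_0,\dots,e_r$ belong to $W_0^\perp$. Hence the $r+1$ vectors $S^jZe_0=Ze_j$, $j=0,\dots,r$, lie in the $r$-dimensional space $W_0$. They are dependent, so their span is $S$-invariant. Thus $Ze_0=0$, and so $Z\cH_0=0$.

In Cases I--III we have $\cH_1\subset W_0^\perp$. So $Z\cH_1$ is an invariant subspace contained in $W_0$, and $Z=0$ follows. In Case-IV, the bilinear form $\ip{x}{Zy}$ is skew-symmetric and vanishes when $x$ or $y$ lies in $\cH_0$. With $u:=(0,1)$, the numbers $\ip{S^ju}{ZS^ku}=\ip{u}{ZS^{j+k}u}$ are both symmetric and skew-symmetric in $(j,k)$. So the form vanishes on $\cH_1$ too, and $Z=0$.
\end{proof}

Property (b) is a transversality condition. The next result shows that it makes the extension $S$ persist when the shift is perturbed.

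\begin{proposition}\label{prop:pert}
Let $X_t,Y_t\in\F^{\delta\times r}$ depend smoothly on a real parameter $t$. Suppose that $\rank X_0=r$ and $(X_t^*EY_t)^*=\theta X_t^*EY_t$ for all $t$. Let $S$ be a structured matrix with $SX_0=Y_0$ which has property (b) of Lemma~\ref{lem:model} for the range $W_0$ of $X_0$. Then for each sufficiently small $t$ there is an isometry $U$ such that $U^{-1}SUX_t=Y_t$.
\end{proposition}

\begin{proof}
For small $t$, put $X_t^+:=(X_t^*X_t)^{-1}X_t^*$, $R_t:=EY_t-ESX_t$ and
$$A_t:=ES+R_tX_t^++\theta(R_tX_t^+)^*-X_t^{+*}X_t^*R_tX_t^+ .$$
Since $(X_t^*R_t)^*=\theta X_t^*R_t$, we have $A_t^*=\theta A_t$ and $A_tX_t=EY_t$. Also $A_0=ES$. Choose $B_t\in\F^{\delta\times n}$ smoothly in $t$ so that its columns form a basis of $\ker X_t^*$. Let $\mathfrak g:=\{K\in\F^{\delta\times\delta}:K^*E+EK=0\}$, and define
$$\Psi(t,K,F):=e^{K^*}A_0\,e^{K}-A_t-B_tFB_t^*,\qquad K\in\mathfrak g,\quad F^*=\theta F .$$
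This is a smooth map into the real vector space $\mathcal V:=\{\Omega\in\F^{\delta\times\delta}:\Omega^*=\theta\Omega\}$, and $\Psi(0,0,0)=0$. Its derivative in $(K,F)$ at the origin is
$$(K,F)\mapsto K^*A_0+A_0K-B_0FB_0^* .$$
We claim that this map is onto $\mathcal V$.

Let $\Omega\in\mathcal V$ annihilate the image under the pairing $\mathrm{Re}\,\mathrm{tr}(\Omega\Delta)$, which is nondegenerate on $\mathcal V$. Varying $F$ gives $B_0^*\Omega B_0=0$. Varying $K$ gives $\mathrm{Re}\,\mathrm{tr}(\Omega A_0K)=0$ for all $K\in\mathfrak g$. The elements of $\mathfrak g$ are the matrices $E^{-1}H$ with $H^*=-\eps H$. Hence $M:=\Omega A_0E^{-1}$ satisfies $M^*=\eps M$, that is,
$$E^{-1}A_0\Omega=\Omega A_0E^{-1}.$$
So the structured matrix $Z:=\Omega E$ commutes with $S$. The range of $B_0$ is $EW_0^\perp$, and $\ker B_0^*=W_0$. Therefore $B_0^*\Omega B_0=0$ says that $ZW_0^\perp\subset W_0$. By (b), $Z=0$. Thus $\Omega=0$, which proves the claim.

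By the implicit function theorem, $\Psi(t,K,F)=0$ has a solution for each small $t$. The isometry $U:=e^K$ then satisfies $U^*A_0UX_t=A_tX_t=EY_t$. Since $E^{-1}U^*=U^{-1}E^{-1}$, this is the assertion.
\end{proof}

\subsection{All plants within the bound are assignable}
We now deform an arbitrary plant into a neutral shift. The direction of the deformation is supplied by the following lemma, whose proof is given in Appendix~\ref{app}.

\begin{lemma}\label{lem:avoid}
Suppose that $r\ge1$ and (\ref{cond}) holds. Let $T$ and $W$ be associated with a plant as in Lemma~\ref{lem:ext}. Then $\F^\delta$ has a neutral subspace $\cL$ of dimension $r+1$ such that
$$(\alpha I-\beta T)w\notin(\cL^\perp)_\C\quad\text{for all nonzero }w\in W_\C\text{ and all nonzero }(\alpha,\beta)\in\C^2 .$$
\end{lemma}

\begin{theorem}\label{thm:suff}
If $\delta=n$ or if (\ref{cond}) holds, then every plant in $\Pl$ is assignable.
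\end{theorem}

\begin{proof}
Let $\chi$ be admissible. By Lemma~\ref{lem:ext}, we have to find a structured matrix with characteristic polynomial $\chi$ that agrees with $T$ on $W$. If $\delta=n$, then $W=0$, and the first assertion of Lemma~\ref{lem:model} suffices. So let $r\ge1$.

Take $\cL$ from Lemma~\ref{lem:avoid} and a neutral partner $\cL'$. With $\mathcal M:=(\cL\oplus\cL')^\perp$, we have $\F^\delta=\cL\oplus\mathcal M\oplus\cL'$ and $\cL^\perp=\cL\oplus\mathcal M$. With respect to this decomposition, define
$$D_t:=\diag(tI,\,I,\,t^{-1}I)\quad(t\ne0),\qquad \Pi_t:=\diag(t^2I,\,tI,\,I)\quad(t\in\R).$$
Then $D_t$ is an isometry, $\Pi_t=tD_t$ for $t\ne0$, and $\Pi_0$ is the projection onto $\cL'$ along $\cL^\perp$.

Let the columns of $X$ be a basis of $W$, and put $X_t:=\Pi_tX$ and $Y_t:=\Pi_tTX$. Regard $\alpha X_0-\beta Y_0$ as a pencil of maps from $\F^r$ to $\cL'$. It has size $(r+1)\times r$, and by Lemma~\ref{lem:avoid} it has rank $r$ for all nonzero $(\alpha,\beta)\in\C^2$. Its Kronecker form over $\F$ is therefore a single singular block. In other words, after a change of the basis $X$, there is a basis $e_0,\dots,e_r$ of $\cL'$ such that
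$$X_0=[\,e_0\ \cdots\ e_{r-1}\,],\qquad Y_0=[\,e_1\ \cdots\ e_r\,].$$

Let $S$ be given by Lemma~\ref{lem:model} for this basis, so that $SX_0=Y_0$. Since $X_t^*EY_t=t^2X^*AX$, Proposition~\ref{prop:pert} applies. Hence there are $t\ne0$ and an isometry $U$ with $U^{-1}SUD_tX=D_tTX$. The matrix $(UD_t)^{-1}S(UD_t)$ is structured, has characteristic polynomial $\chi$, and agrees with $T$ on $W$.
\end{proof}

\section{Structure-preserving pole placement}
We now show that Theorem~\ref{thm:suff} is sharp, apart from one scalar case. Replacing $(E,A,F)$ by $(-E,-A,-F)$ does not change $\chi_F$. So in the proofs below we assume that $p\ge q$ when $\eps=1$. Then $\delta+|\kappa|=2p$, and (\ref{main}) fails precisely when $p\ge n$.

\subsection{Symmetric and Hermitian plants}

\begin{theorem}\label{thm:sym}
For the symmetric and the Hermitian structure, the following are equivalent.

(a) Every plant in $\Pl$ is assignable.

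(b) The assignable plants are dense in $\Pl$.

(c) The stabilizable plants are dense in $\Pl$.

(d) $\delta=n$ or $\delta+|\kappa|\le2n-2$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives (d)$\Rightarrow$(a). We have (a)$\Rightarrow$(b)$\Rightarrow$(c), because $(\lam+1)^\delta$ is admissible. Suppose that (d) fails, so that $\delta>n$ and $p\ge n$. By Remark~\ref{rem:dense}, it suffices to find a triple near which no plant is stabilizable.

Case-I: Suppose that $p>n$, so that $r>q$. Consider any plant with $A$ positive definite. For every gain $F$, the matrix $A+BFB^*$ is positive definite on $W$. So $tE-A-BFB^*$ has more than $q$ negative eigenvalues at $t=0$, while it has inertia $(p,q)$ for large $t$. Hence $\chi_F$ has a positive root.

Case-II: Suppose that $p=n$, so that $q=r\ge1$. Consider plants near the triple
$$E_0=A_0=\diag(I_n,-I_r),\qquad B_0=\begin{bmatrix}I_n\\0\end{bmatrix}.$$
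For such a plant, $W$ has a basis matrix $X$ near $[\,0\ \ I_r\,]^T$. Let $F$ be any gain. The matrix $T_F$ has an eigenvector $x\in\C^\delta$ with $\|x\|_2=1$ and $\ip{x}{x}\le0$. Otherwise we could split off positive eigenvectors one at a time, passing each time to the invariant orthogonal complement, and conclude that $q=0$. Let $\mu$ be the eigenvalue. Since $X^*B=0$, we have
$$(\mu-1)X^*Ex=X^*(A-E)x .$$
At $(E_0,A_0,B_0)$, the conditions on $x$ imply $\|X^*Ex\|_2\ge1/\sqrt2$. So in a neighbourhood that does not depend on $F$, we have $\|X^*Ex\|_2\ge1/2$ and $\|X^*(A-E)\|_2\le1/4$. There $|\mu-1|\le1/2$, and the plant is not stabilizable.
\end{proof}

\begin{example}
Consider the real symmetric rational matrices given by
$$G_1(\lam)^{-1}=\begin{bmatrix}\lam^2&0&0\\0&0&\lam\\0&\lam&0\end{bmatrix},\qquad G_2(\lam)^{-1}=\begin{bmatrix}\lam^2&0&0\\0&\lam&0\\0&0&\lam\end{bmatrix}.$$
Both have $n=3$ and $\delta=4$, and $\chi_F=\pm\det(G_j^{-1}-F)$. They are related by a constant complex congruence $G_1=Q^TG_2Q$, so complex symmetric gains cannot tell them apart. The matrix $G_1(\lam)$ has $\kappa=0$ and satisfies (\ref{main}). Indeed, the gain
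$$F=\begin{bmatrix}b&1&c\\1&0&a\\c&a&d\end{bmatrix}\quad\text{gives}\quad\chi_F=(\lam^2-b)(\lam-a)^2-2c(\lam-a)-d,$$
which is an arbitrary real monic quartic. The matrix $G_2(\lam)$ has $\kappa=2$. For $\mu=1+i$ and every gain $F$, the imaginary part of $G_2(\mu)^{-1}-F$ is positive definite. So the admissible polynomial $\lam^2(\lam^2-2\lam+2)$ cannot be assigned.
\end{example}

Theorem~\ref{thm:suff} also solves an inverse eigenvalue problem for rational matrices in which only the constant coefficient may be changed.

\begin{corollary}
Let $R(\lam)=\lam A_1+A_0+R_{sp}(\lam)$ be an $n\times n$ real symmetric (resp., Hermitian) rational matrix, where $A_1$ is nonsingular and $R_{sp}(\lam)$ is strictly proper of McMillan degree $r$. Put $k:=|\sig A_1-\mathbf{Ind}_{\rm CM}(R)|$, and suppose that $r+k\le n-2$. Then the roots of a real polynomial of degree $n+r$ are the finite zeros of $R(\lam)-F$, for some constant real symmetric (resp., Hermitian) $F$, if and only if at least $k$ of them are real.
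\end{corollary}

\begin{proof}
Write $R_{sp}(\lam)=C^*(\lam K-H)^{-1}C$ as in Proposition~\ref{prop:real}, and put
$$\lam E-A:=\left[\begin{array}{c|c}\lam A_1+A_0&C^*\\ \hline C&H-\lam K\end{array}\right],\qquad B:=\begin{bmatrix}I_n\\0\end{bmatrix}.$$
By Lemma~\ref{lem:ext}(b), this is a plant. It has $\delta=n+r$ and $\kappa=\sig A_1-\sig K$, so $|\kappa|=k$ and (\ref{main}) holds. The pencil $\lam E-A-BFB^*$ is an irreducible system matrix of $R(\lam)-F$. Hence the roots of $\chi_F$ are the finite zeros of $R(\lam)-F$; see \cite{Kai}. Now apply Lemma~\ref{lem:adm} and Theorem~\ref{thm:suff}.
\end{proof}

\subsection{Hamiltonian plants}
The obstruction in the example above has the following general form.

\begin{lemma}\label{lem:def}
Let $(E,A,B)$ be a triple with transfer function $G(\lam)$, and let $\mu E-A$ be nonsingular. Suppose that $u^*\big(G(\mu)-\theta G(\mu)^*\big)u\ne0$ for all nonzero $u\in\C^n$. Then $\chi_F(\mu)\ne0$ for all plants near $(E,A,B)$ and all gains $F$.
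\end{lemma}

\begin{proof}
The hypotheses persist under small perturbations of the triple. If $\chi_F(\mu)=0$, then by (\ref{chiF}) there is $y\ne0$ with $y=G(\mu)Fy$. So $u:=Fy\ne0$. The number $z:=u^*G(\mu)u=y^*F^*y$ satisfies $z=\theta\bar z$, which contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{thm:ham}
For the Hamiltonian structure, every plant in $\mathcal P(n,\delta,0)$ is assignable if $\delta=n$, or $\delta\le2n-2$, or $(n,\delta)=(1,2)$. In all other cases, assignability fails on an open set.
\end{theorem}

\begin{proof}
If $(n,\delta)=(1,2)$, then $G(\lam)=c/(\lam^2+a)$ with $c\ne0$, and $\chi_F=\lam^2+a-cF$ is an arbitrary even monic quadratic. The other two positive cases follow from Theorem~\ref{thm:suff}.

In the remaining cases $\delta=2\nu$ with $\nu\ge n$ and $\nu\ge2$. Partition $\{1,\dots,\nu\}$ into nonempty sets $J_1,\dots,J_n$. Let $G(\lam)$ be diagonal, with $k$-th entry $\sum_{j\in J_k}(\lam^2+j)^{-1}$. This matrix is Hamiltonian, has degree $\delta$, and has no nonzero constant null vector. At $\mu=1+i$, every diagonal entry has negative imaginary part, so Lemma~\ref{lem:def} applies. Hence the admissible polynomial $\lam^{\delta-4}(\lam^4+4)$, which vanishes at $\mu$, cannot be assigned for any nearby plant.
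\end{proof}

\subsection{Skew-Hamiltonian plants}
For this structure, a simple pair of poles $\pm i\omega$ contributes two squares of the same sign to the form. This causes an additional obstruction when $\kappa=0$.

\begin{theorem}\label{thm:skewham}
For the skew-Hamiltonian structure, every plant in $\Pl$ is assignable if $\delta=n$, or $\kappa\ne0$ and $\delta+|\kappa|\le2n-2$, or $\kappa=0$ and $\delta\le2n-4$. In all other cases, assignability fails on an open set.
\end{theorem}

\begin{proof}
The first assertion is contained in Theorem~\ref{thm:suff}. In the other cases $r\ge1$, and either $p\ge n$ or $p=q=n-1$.

Case-I: Suppose that $q=0$. Then every $T_F$ is similar to a real skew-symmetric matrix. So $\chi_F=\lam^\delta$ would force $T_F=0$, and hence $TW=0$. By Lemma~\ref{lem:ext}(b), this is impossible for a plant. But $\lam^\delta$ is admissible.

Case-II: Suppose that $q\ge1$ and $p\ge n$. There is a triple with $A=0$ and $B^TE^{-1}B=I_n$. It has $G(1)=I_n$, so Lemma~\ref{lem:def} applies with $\mu=1$. Hence the admissible polynomial $\lam^{\delta-2}(\lam^2-1)$ cannot be assigned for any nearby plant.

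Case-III: Suppose that $p=q=n-1$. Then $p=r+1$ and $\delta=2r+2$. Consider the plants that satisfy the open condition
\begin{equation}\label{between}
\ip{w}{w}<\ip{Tw}{Tw}<9\ip{w}{w}\quad\text{for all nonzero }w\in W .
\end{equation}
To see that such plants exist, choose a positive definite subspace whose dimension is the even one of the numbers $r$ and $r+1$, and let $W$ lie in it. Let $T$ act on this subspace as twice a skew-symmetric isometry, and as zero on its orthogonal complement. This gives a triple satisfying (\ref{between}), and Remark~\ref{rem:dense} applies.

The polynomial $\chi:=(\lam^2+1)(\lam^2+9)(\lam^2-1)^{r-1}$ is admissible, since $\nu=r+1$. Suppose that $\chi=\chi_F$. Then $\R^\delta$ is the orthogonal sum of the nondegenerate invariant subspaces
$$V_1:=\ker(T_F^2+I),\qquad V_3:=\ker(T_F^2+9I),\qquad V_0:=\ker(T_F^2-I)^{r-1}.$$
The root subspace $\mathcal N$ of $T_F$ for the eigenvalue $1$ is neutral of dimension $r-1$. So $V_0$ has signature $0$. For $\omega\in\{1,3\}$ and $x\in V_\omega$, we have $\ip{x}{T_Fx}=0$ and $\ip{T_Fx}{T_Fx}=\omega^2\ip{x}{x}$. Thus the planes $V_1$ and $V_3$ are definite. As $\kappa=0$, they have opposite signs.

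The subspace $V_1\oplus V_3\oplus\mathcal N$ has dimension $r+3$, so it contains a nonzero vector $w=x_1+x_3+y$ of $W$. Since $Tw=T_Fw$, and $\mathcal N$ is neutral and invariant,
$$\ip{Tw}{Tw}-\ip{w}{w}=8\ip{x_3}{x_3},\qquad 9\ip{w}{w}-\ip{Tw}{Tw}=8\ip{x_1}{x_1}.$$
By (\ref{between}), both numbers are positive. This contradicts the fact that $V_1$ and $V_3$ have opposite signs.
\end{proof}

\subsection{Skew-symmetric plants}
For the last structure we determine when all plants are assignable. We make no claim about generic plants beyond the bound.

\begin{theorem}\label{thm:skew}
For the skew-symmetric structure, every plant in $\mathcal P(n,\delta,0)$ is assignable if and only if $\delta\le2n-2$.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:suff}. A nonzero skew-symmetric $G(\lam)$ has $n\ge2$ and $\delta=2\nu$. Suppose that $\nu\ge n$. Put
$$u:=(1,0,\dots,0)^T,\qquad g(\lam):=\lam^{-\nu}(0,1,\lam,\dots,\lam^{n-2})^T,\qquad G(\lam):=ug(\lam)^T-g(\lam)u^T .$$
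Then $G(\lam)$ is strictly proper and has no nonzero constant null vector. It is block antidiagonal with two blocks of McMillan degree $\nu$, so its degree is $\delta$. For skew-symmetric $F$ we have $u^TFu=g^TFg=0$, and therefore $\det(I-GF)=(1-g^TFu)^2$. By (\ref{chiF}), $\chi_F=(\lam^\nu-f)^2$ with $\deg f\le n-2\le\nu-2$. So the closed-loop poles always sum to zero, and $(\lam+1)^\delta$ cannot be assigned.
\end{proof}

\section{Dynamic compensators}
In this section the structure is symmetric or Hermitian. A \emph{structured compensator of order $\ell$} is a realization $F+C^*(\lam E_c-A_c)^{-1}C$ over $\F$, not necessarily minimal, in which $F$, $E_c$ and $A_c$ equal their conjugate transposes and $E_c$ is nonsingular of size $\ell\times\ell$. Its closed-loop polynomial is the monic multiple of
$$\det\left[\begin{array}{c|c}\lam E-A-BFB^*&-BC^*\\ \hline -CB^*&\lam E_c-A_c\end{array}\right].$$
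For fixed $E_c$, these are exactly the closed-loop polynomials of the \emph{augmented plant}
$$\big(\diag(E,E_c),\ \diag(A,0),\ \diag(B,I_\ell)\big)\in\mathcal P(n+\ell,\ \delta+\ell,\ \kappa+\sig E_c)$$
under constant gains. We identify $\F^\delta$ with $\F^\delta\oplus0$. Then the augmented plant has the same subspace $W$, and each of its closed-loop matrices $\widehat T$ agrees with $T$ on $W$. We write $\widehat E:=\diag(E,E_c)$.

\begin{definition}
A plant is \emph{$\ell$-assignable} if every real monic polynomial of degree $\delta+\ell$, with no restriction on its roots, is the closed-loop polynomial of a structured compensator of order $\ell$.
\end{definition}

\begin{theorem}\label{thm:dyn}
Let $\delta>n\ge2$ and $\ell\ge0$. Every symmetric (resp., Hermitian) plant in $\Pl$ is $\ell$-assignable if and only if
\begin{equation}\label{dyn}
\ell\ge\max\{\,|\kappa|-1,\ \delta-2n+2\,\}.
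\end{equation}
If (\ref{dyn}) fails and $\ell\ne\delta-2n+1$, then $\ell$-assignability fails on an open set.
\end{theorem}

\begin{proof}
Put $N:=\delta+\ell$, and suppose that (\ref{dyn}) holds. Since $\ell\ge|\kappa|-1$, we can choose $E_c$ with $|\kappa+\sig E_c|\le1$. Then every real monic polynomial of degree $N$ is admissible for the augmented plant. Its neutral subspaces have maximal dimension $\lfloor N/2\rfloor$, and $\ell\ge\delta-2n+2$ gives $\lfloor N/2\rfloor\ge r+1$. So Theorem~\ref{thm:suff} applies. For the converse we distinguish three cases.

Case-I: Suppose that $\ell\le|\kappa|-2$. Then $|\kappa+\sig E_c|\ge2$ for every $E_c$. By Lemma~\ref{lem:adm}, every closed-loop polynomial has at least two real roots. So no plant is $\ell$-assignable.

Case-II: Suppose that $\ell\le\delta-2n$, that is, $N\le2r$. Take a plant with $A$ positive definite. For a sufficiently large $s>0$, we have
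$$s\ip{w}{Tw}-\ip{Tw}{Tw}>0\quad\text{for all nonzero }w\in W_\C,$$
and this remains true for nearby plants. Write $N=2+2c+e$ with $e\in\{0,1\}$. Suppose that a closed-loop matrix $\widehat T$ has characteristic polynomial $\lam(\lam-s)(\lam^2+1)^c(\lam+1)^e$. The Hermitian form with matrix $\widehat E\widehat T(sI-\widehat T)$ is positive definite on $W_\C$. It vanishes on the sum of the root subspaces of $\widehat T$ for $0$, $s$ and $i$, which has dimension $c+2$. Hence $r+c+2\le N$, that is, $r\le c+e$. But $N\le2r$ gives $c+e\le r-1$, a contradiction.

Case-III: Suppose that $\ell=\delta-2n+1$, that is, $N=2r+1$. Changing signs if necessary, we may assume that $q\ge1$. Choose signs $\sigma_0,\dots,\sigma_{\delta-1}$ of which exactly $q$ are negative, with $\sigma_{\delta-1}=-1$. Since $n\ge2$, we have $\delta-1>r$. Choose distinct positive numbers $s_0,\dots,s_{2r}$. Put $m_j:=\sigma_j$ for $j\le r$, and let $m_j$ be small and positive for $r<j\le2r$. With $h_k:=\sum_{j=0}^{2r}m_js_j^k$, define
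$$E:=\diag\big([h_{j+k}]_{j,k=0}^r,\ \sigma_{r+1},\dots,\sigma_{\delta-1}\big),\quad A:=\diag\big([h_{j+k+1}]_{j,k=0}^r,\ 0\big),\quad B:=\begin{bmatrix}0\\ I_n\end{bmatrix}.$$
The first block of $E$ is close to a matrix congruent to $\diag(\sigma_0,\dots,\sigma_r)$. So $E$ has inertia $(p,q)$. Let $e_0,e_1,\dots$ be the standard basis. Then $W=\spn(e_0,\dots,e_{r-1})$ and $Te_j=e_{j+1}$ for $j<r$. By Lemma~\ref{lem:ext}(b), this triple is a plant.

Suppose that a closed-loop matrix $\widehat T$ has the eigenvalues $s_0,\dots,s_{2r}$. Its eigenspaces are mutually orthogonal lines. Write $e_0=\sum_jx_j$ with $\widehat Tx_j=s_jx_j$. For $0\le k,l\le r$, we have
$$h_{k+l}=\ip{\widehat T^ke_0}{\widehat T^le_0}=\sum_{j=0}^{2r}s_j^{k+l}\ip{x_j}{x_j}.$$
This Vandermonde system gives $\ip{x_j}{x_j}=m_j$ for all $j$. Hence $\widehat E$ has as many negative eigenvalues as there are negative signs among $\sigma_0,\dots,\sigma_r$, which is at most $q-1$. This is impossible, because $\widehat E=\diag(E,E_c)$.
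\end{proof}

The order remains large even if we only ask for stability.

\begin{theorem}\label{thm:stab}
Let $\delta>n$, $p=(\delta+\kappa)/2$ and $q=(\delta-\kappa)/2$. Every symmetric (resp., Hermitian) plant in $\Pl$ is stabilized by a structured compensator of order $(p-n+1)_++(q-n+1)_+$. On a nonempty open subset of $\Pl$, every stabilizing structured compensator has order at least
$$(p-n)_++(q-n)_+\ \ge\ \delta-2n .$$
\end{theorem}

\begin{proof}
Let $E_c$ have inertia $\big((q-n+1)_+,\,(p-n+1)_+\big)$. Then $\widehat E$ has at least $r+1$ eigenvalues of each sign. By Theorem~\ref{thm:suff}, all the closed-loop poles can be placed at $-1$.

For the lower bound, consider a triple with $E=\diag(I_p,-I_q)$ and $T=\diag(2I_p,4I_q)$. For this triple and all nearby plants, the Hermitian form $\ip{(aI-T)w}{(bI-T)w}$ on $W$ is positive definite for $(a,b)=(3,5)$ and negative definite for $(a,b)=(1,3)$. Let $\widehat T$ be a stable closed-loop matrix. The Hermitian matrix $\widehat E(aI-\widehat T)(bI-\widehat T)$ restricts to the above form on $W$. It is nonsingular for all $a,b>0$, and letting $a,b\to\infty$ shows that it has the inertia of $\widehat E$. So $\widehat E$ has at least $r$ eigenvalues of each sign. Therefore $\delta+\ell\ge\max\{p,r\}+\max\{q,r\}$. Since $r-p=q-n$ and $r-q=p-n$, this is the stated bound.
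\end{proof}

\begin{remark}
A generic symmetric plant has observability index $\lceil\delta/n\rceil$. By the theorem of Brasch and Pearson \cite{BP}, it is stabilized by an unstructured real compensator of order $\lceil\delta/n\rceil-1$. So for large $\delta$, requiring the compensator to be symmetric multiplies the necessary order by at least a factor close to $n$, on an open set of plants.
\end{remark}

\medskip
\noindent\textbf{Conclusion.} The paper has three main results. First, for each of the eight structures in (\ref{struc}), we have found the exact values of $n$, $\delta$ and $\kappa$ for which all plants are assignable by structure-preserving gains. Second, for all the structures but the skew-symmetric one, we have shown that generic plants do no better. For symmetric and Hermitian plants, the same threshold governs stabilization. Third, for symmetric and Hermitian plants with $\delta>n\ge2$, we have found the least order of structured dynamic compensators that assign all polynomials for all plants. For generic plants our results leave the single order $\ell=\delta-2n+1$ undecided. We have also not described which individual plants remain assignable beyond the threshold.

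\appendix
\section{The proof of Lemma~\ref{lem:avoid}}\label{app}
We use the following case of Kleiman's transversality theorem \cite[Theorem~2]{Kle}. Let a connected complex algebraic group $\Gamma$ act transitively on a variety $\mathcal O$. Let $\cX$ and $\cY$ be locally closed algebraic subsets of $\mathcal O$ with $\dim\cX+\dim\cY<\dim\mathcal O$. Then $\cX\cap g\cY=\emptyset$ for all $g$ in a nonempty Zariski open subset of $\Gamma$.

\begin{proof}
By Lemma~\ref{lem:ext}(b), $(\alpha I-\beta T)w\ne0$ for nonzero $w\in W_\C$ and nonzero $(\alpha,\beta)$. So these vectors define a morphism $\PP^1\times\PP^{r-1}\to\PP^{\delta-1}$ of complex projective varieties. Its image $\cX$ is closed and irreducible, and $\dim\cX\le r$. Since $r+1\le\nu$, there is a neutral subspace $\cL_0\subset\F^\delta$ of dimension $r+1$. Let $\cY$ be the projectivization of $(\cL_0^\perp)_\C$. Then $\dim\cY=\delta-r-2$, so
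\begin{equation}\label{dims}
\dim\cX+\dim\cY\le\delta-2 .
\end{equation}

Let $\Gamma$ be $GL(\delta,\C)$ in the Hermitian case. In the real cases, let $\Gamma$ be the complex symplectic group of $E$ if $\eps=-1$, and the complex special orthogonal group of $E$ if $\eps=1$. In each case $\Gamma$ is connected, and its Lie algebra is $\mathfrak g\oplus i\mathfrak g$, where $\mathfrak g=\{K\in\F^{\delta\times\delta}:K^*E+EK=0\}$. By the identity theorem, a polynomial that vanishes on $\exp\mathfrak g$ vanishes on $\Gamma$. So the isometries of $\F^\delta$ that lie in $\Gamma$ are Zariski dense in $\Gamma$. Consequently, if $\cX\cap g\cY=\emptyset$ on a nonempty Zariski open subset of $\Gamma$, then this holds for an isometry $g$ of $\F^\delta$, and $\cL:=g\cL_0$ has the required property.

The general linear and the symplectic groups act transitively on $\PP^{\delta-1}$. For them, (\ref{dims}) and Kleiman's theorem finish the proof.

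Now let $\Gamma$ be the special orthogonal group. Since $\delta\ge2r+2\ge4$, it has two orbits in $\PP^{\delta-1}$. They are the quadric $\cQ:=\{x^TEx=0\}$, of dimension $\delta-2$, and its complement. On the complement, Kleiman's theorem applies by (\ref{dims}). If one of the irreducible sets $\cX$ and $\cY$ is not contained in $\cQ$, then
$$\dim(\cX\cap\cQ)+\dim(\cY\cap\cQ)\le\delta-3 .$$
So the theorem applies on $\cQ$ too, and we intersect the two resulting open subsets of $\Gamma$.

It remains to consider the situation where $\cX\subset\cQ$ and $\cY\subset\cQ$. The second inclusion says that $\cL_0^\perp$ is neutral, so $\delta=2r+2$. For the skew-Hamiltonian structure, (\ref{cond}) gives $\delta\ge2r+3$. Hence the structure is symmetric. Let the columns of $X$ be a basis of $W$, and put $Y:=TX$. The matrix $X^TEY=X^TAX$ is symmetric, so the first inclusion gives
$$\alpha^2X^TEX-2\alpha\beta X^TEY+\beta^2Y^TEY=0\quad\text{for all }\alpha,\beta .$$
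Thus $W+TW$ is neutral. It is strictly larger than $W$ by Lemma~\ref{lem:ext}(b), so its dimension is $r+1=\delta/2$. Let $\cL$ be a neutral partner of $W+TW$. Then $\cL^\perp=\cL$ is a complement of $W+TW$, and so $\cL$ has the required property.
\end{proof}

\end{document}
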